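# Robust Pareto-Nash Equilibria and the Stable Homotopy Groups of Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model of a multi-objective Markov game yields approximate Pareto-Nash equilibria, but these may be far from every exact equilibrium of the real game. We ask which regions of preferences and policies must contain an exact equilibrium, when the real game is within a given error of the model and may split each modeled action into several. We attach to each region an index in stable cohomotopy. In every finite-horizon game, a nonzero index guarantees an exact equilibrium in the region. In one-step games with at least two players the converse also holds, and the index determines exactly how much error the region tolerates.

We then classify the *islands* of such one-step games, that is, the contractible components of the set of preference-equilibrium pairs on which all weights are positive. With $N\ge2$ players and $M$ objectives each, some game has an island that survives all small errors if and only if the $N(M-1)$-th stable homotopy group of spheres is nonzero. Two-player games can therefore have robust islands with two, four, five or six objectives, but not with three or seven. Finally, when a one-step game is repeated more than $N(M-1)$ times with separate errors at each step, a region tolerates exactly as much error as its best single scalarization. This threshold is sharp.

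## 1 Introduction

Agents in markets, transport networks and robot teams usually pursue several objectives at once [1]. Multi-objective Markov games (MOMGs) describe such systems. Their basic solution concept is the Pareto-Nash equilibrium (PNE), which goes back to Shapley [2]. Lin, Tan, He and Wang [3] show that the PNEs of an MOMG are the Nash equilibria of its positively weighted linear scalarizations. They also show that one learned model gives an approximate equilibrium for every preference profile, and they point out that this does not imply coverage of the true equilibria.

The difficulty is that small incentives to deviate do not place a policy near an exact equilibrium. Consider two ride-hailing platforms that trade revenue against market share. An analyst groups their prices into a few bands, estimates the rewards, and finds a PNE in which both platforms charge high prices. The real market has more prices and slightly different rewards. Must it have a similar PNE? With one objective, such questions are answered by an integer, the fixed-point index. With several objectives, an equilibrium that disappears at one preference profile may reappear at another, so testing scalarizations one at a time is not enough.

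In this paper, we identify the invariant that takes the place of this integer. Our contributions are the following.

**An Index for Pareto-Nash Equilibria.** We define an index for every compact semialgebraic region of preferences and policies. In any finite-horizon MOMG, a nonzero index forces an exact equilibrium in the region for every sufficiently close game, including games with finer action sets (Theorem 3.1). For one-step games with at least two players, the index vanishes precisely when the error is large enough for some such game to have no equilibrium there, apart from the threshold value itself (Theorem 3.2).

**Classification of Islands.** Let $D$ be the dimension of the space of preference profiles. In these one-step games, the index of a contractible component with positive weights lies in the stable homotopy group $\pi_D^s$, and the component is robust exactly when its index is nonzero. Every element of $\pi_D^s$ occurs, up to sign (Theorem 3.3). Thus the existence of robust islands is not monotone in the number of players or objectives. We give an explicit $8\times5\times5$ game in which the Hopf map protects an isolated PNE.

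**Consequences for Learning.** With a generative model, the index turns samples into certificates of exact equilibria. For games of a fixed size, its vanishing is decidable. For one-state repeated games, we show that single scalarizations determine the error tolerance once the horizon reaches $D+1$, and that they need not do so earlier (Theorem 4.4).

**Related work.** For one objective, Kohlberg and Mertens [4] introduced robustness to payoff perturbations of games with duplicated strategies. The closest result is that of Govindan and Wilson [5], who prove that a component is uniformly robust in this sense if and only if its integer index is nonzero. Components of every integer index are constructed in [6]. Defining stability by an essential projection from an equilibrium graph is Mertens' idea [7], and Govindan and Wilson [8] use a stable homotopy version of it for strategy perturbations. For vector payoffs, Yang and Yu [9] prove that essential components exist, and Deepan et al. [10] study the stability of ideal equilibria. We know of no earlier index characterization of robust sets of PNEs.

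Dold [11] defined a fixed-point index in stable cohomotopy for parametrized maps, and ours is an index of this kind. Franek and Krčál [12] express the robustness of zeros under arbitrary continuous perturbations as an extension problem. We must instead realize the perturbations by finite games with the same players, whose rewards cannot depend on the preference profile. For this we adapt the quadratic imitation game, which we know from Babichenko [13]. Our realization of prescribed indices uses gadgets in the spirit of [14, 15].

## 2 Background and Preliminaries

### 2.1 Multi-Objective Markov Games

An MOMG $\mathcal G$ has $N$ players, $S$ states, finite action sets $\mathcal A_k$, horizon $H$, transition kernels $P_h$, and mean rewards $r_{k,h}(s,a)\in[0,1]^{M_k}$. A preference profile is a point $\Lambda=(\lambda_1,\dots,\lambda_N)$ of $\mathcal L=\prod_k\Delta_{M_k}$. We write $\mathcal L^\circ$ for the profiles with positive weights, and
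$$D=\dim\mathcal L=\sum_k(M_k-1).$$
If all players have $M$ objectives, then $D=N(M-1)$.

The product Markov policies form a product of simplices $\Pi\subset\mathbb R^n$, where $n=HS\sum_k|\mathcal A_k|$. Let $q(\Lambda,\pi)\in\mathbb R^n$ be the vector of action values. Its entry $(k,h,s,a_k)$ is the expected $\lambda_k$-weighted return of player $k$ from $(h,s)$ when it plays $a_k$ and all other choices follow $\pi$.

We call $\pi$ *greedy* for $u\in\mathbb R^n$ if each $\pi_{k,h}(\cdot\mid s)$ is supported on maximizers of the corresponding block of $u$. Equivalently, $\pi=\operatorname{pr}_\Pi(\pi+u)$, where $\operatorname{pr}$ denotes Euclidean projection. The set of *equilibrium pairs* is
$$E(\mathcal G)=\{(\Lambda,\pi):\pi\text{ is greedy for }q(\Lambda,\pi)\}.$$
These are the Markov perfect equilibria of the scalarized games. By [3], the policy of such a pair is a weak PNE (WPNE): no unilateral deviation improves all of the deviator's objectives. If $\Lambda\in\mathcal L^\circ$, it is a PNE: no unilateral deviation improves one objective without worsening another. When $S=1$, every WPNE and every PNE arises in this way.

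A *one-step game* has $H=S=1$, and we denote its policies by $x$. In one-state games we allow arbitrary real rewards, since a positive affine rescaling preserves equilibria.

### 2.2 Stable Homotopy

A based map $X\to\mathbb S^n$ is *stably null* if some iterated suspension of it is null-homotopic. The stable classes of maps $\mathbb S^{n+D}\to\mathbb S^n$ form the group $\pi_D^s$.

| $D$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\pi_D^s$ | $\mathbb Z$ | $\mathbb Z/2$ | $\mathbb Z/2$ | $\mathbb Z/24$ | 0 | 0 | $\mathbb Z/2$ | $\mathbb Z/240$ |

For $D\le19$, the group vanishes exactly when $D\in\{4,5,12\}$ [16]. Write $I_\epsilon=[-\epsilon,\epsilon]^n$, so that $I_\epsilon/\partial I_\epsilon\cong\mathbb S^n$. We use three standard facts.

**(T1) Extension.** Let $(X,A)$ be a finite polyhedral pair with $\dim X\le2j-2$, and let $W$ be a closed $(j+1)$-ball. If $w:(X,A)\to(W,\partial W)$ induces a stably null map $X/A\to W/\partial W$, then $w|_A$ extends to a map $X\to\partial W$. This is exactness of the cohomotopy sequence [17], together with Freudenthal's theorem and homotopy extension [18].

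**(T2) Semialgebraic sets.** A compact semialgebraic set can be effectively triangulated, compatibly with finitely many semialgebraic subsets [19]. If $f\ge0$ is a continuous semialgebraic function on it, then $\{f<\epsilon\}$ is homotopy equivalent to $\{f=0\}$ for all small $\epsilon>0$ [20].

**(T3) The class of a zero set.** Let $O\subseteq\mathbb R^{n+D}$ be open, and let $\Phi:O\to\mathbb R^n$ be continuous with compact zero set. Choose a compact neighborhood $U\subset O$ of the zeros and $0<\epsilon<\min_{\partial U}\|\Phi\|_\infty$. Map $\mathbb S^{n+D}$ to $I_\epsilon/\partial I_\epsilon$ by $\Phi$ on $U\cap\{\|\Phi\|_\infty<\epsilon\}$, and to the base point elsewhere. The resulting class $[\Phi]\in\pi_D^s$ does not depend on these choices (cf. [11]).

The class is unchanged by shrinking $O$ around the zeros, by taking the product with an identity map, and by homotopies whose zeros stay in a compact subset of $O$. It changes at most in sign under a linear isomorphism of the target, or when $O$ is reparametrized by a convex open set, since these compose the collapse with maps of degree $\pm1$. If $\Phi$ has a single zero, $[\Phi]$ is, up to sign, the stable class of $\Phi/\|\Phi\|$ on a small sphere around it.

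## 3 Model Error and the Pareto-Nash Index

### 3.1 Refinements and Tolerance

**Definition 3.1 (Refinement).** An *$\epsilon$-refinement* of $\mathcal G$ is a game $\hat{\mathcal G}$ with the same players, objectives, states and horizon, with real rewards, and with finite action sets and surjections $\phi_k:\hat{\mathcal A}_k\to\mathcal A_k$, such that for all $k,h,s,\hat a$,
$$\|\hat r_{k,h}(s,\hat a)-r_{k,h}(s,\phi(\hat a))\|_\infty\le\epsilon,\qquad \|\hat P_h(\cdot\mid s,\hat a)-P_h(\cdot\mid s,\phi(\hat a))\|_1\le\epsilon .$$
A policy of $\hat{\mathcal G}$ *projects* to a policy of $\mathcal G$ by summing probabilities over the fibers of each $\phi_k$.

Bijective $\phi_k$ describe estimation error. General $\phi_k$ also describe a model whose actions are clusters of real actions.

**Definition 3.2 (Tolerance).** A *region* is a compact semialgebraic set $K\subseteq\mathcal L\times\Pi$. A refinement *meets* $K$ if one of its equilibrium pairs projects into $K$, and *misses* $K$ otherwise. The *tolerance* of $K$ is
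$$\rho(K)=\inf\{\epsilon\ge0:\text{some }\epsilon\text{-refinement misses }K\}\in[0,\infty].$$
A closed set $C\subseteq E(\mathcal G)$ is *robust* if every region that is a neighborhood of $C$ has positive tolerance.

For example, a refinement of a one-state game meets $\mathcal L\times U$ exactly when it has a WPNE that projects into $U$. The slice $K_\Lambda=K\cap(\{\Lambda\}\times\Pi)$ asks for an equilibrium of one fixed scalarization.

### 3.2 The Index

Tolerance involves games of unbounded size. The index involves only $\mathcal G$ and a vector $b$ of bonuses to its actions.

**Definition 3.3 (Pareto-Nash index).** For a region $K$ and $\epsilon>0$, let
$$\Gamma_\epsilon(K)=\{(\Lambda,\pi,b)\in K\times I_\epsilon:\pi\text{ is greedy for }q(\Lambda,\pi)+b\},$$
and let $\partial\Gamma_\epsilon(K)$ be its subset on which $\|b\|_\infty=\epsilon$. The *index* $\operatorname{Ind}_\epsilon(K)$ is the stable class of the map
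$$\Gamma_\epsilon(K)/\partial\Gamma_\epsilon(K)\longrightarrow I_\epsilon/\partial I_\epsilon$$
induced by the coordinate $b$. As usual, collapsing the empty set adds a base point.

**Theorem 3.1 (Sufficiency).** *In any MOMG, if $\operatorname{Ind}_{H^2\epsilon}(K)\ne0$, then every $\epsilon$-refinement meets $K$.*

*Proof sketch (Appendix A.2).* A refined policy consists of a coarse policy and a choice of distribution within each cluster of actions. The latter ranges over a ball, which suspends the map of Definition 3.3. A nonzero stable class survives the suspension and forces the bonuses to equal the errors of the refinement at some point. ∎

**Theorem 3.2 (Exact tolerance).** *In a one-step game with $N\ge2$, every region satisfies*
$$\operatorname{Ind}_\epsilon(K)\ne0\ \text{ for }0<\epsilon<\rho(K),\qquad \operatorname{Ind}_\epsilon(K)=0\ \text{ for }\epsilon>\rho(K).$$

*Proof sketch (Appendix A.3).* A vanishing index gives a continuous rule for updating bonuses and auxiliary variables that has no fixed point over $K$. We split each action into copies labeled by tags. Small quadratic penalties make the tags track the preferences, the mixed actions and the update rule. An equilibrium in $K$ for every tag resolution would give a fixed point. ∎

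So, away from the single value $\epsilon=\rho(K)$, a one-step model and an error bound $\epsilon$ imply an equilibrium in $K$ exactly when the index is nonzero.

### 3.3 Islands

**Definition 3.4 (Island).** An *island* of a one-step game is a contractible connected component of $E(\mathcal G)$ contained in $\mathcal L^\circ\times\Pi$.

**Theorem 3.3 (Classification).** *Fix $N\ge2$ and $M_1,\dots,M_N$.*

1. *Every island $C$ has an index $\operatorname{ind}(C)\in\pi_D^s$, and $C$ is robust if and only if $\operatorname{ind}(C)\neq0$.*
2. *For every $\alpha\in\pi_D^s$, some one-step game has an island of index $\pm\alpha$ that lies over a single preference profile. Its policies form a component of the WPNE set. If $N\ge3$, the island can be a single point.*

*Consequently, some one-step game with these numbers of players and objectives has a robust island if and only if $\pi_D^s\ne0$.*

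*Proof sketch (Appendices A.4 and A.5).* Near an island, the quotient in Definition 3.3 is stably a sphere of dimension $n+D$. For the second part, we represent $\alpha$ by a piecewise linear map and compute it through indifference conditions. The preferences supply $D$ more unknowns than equations. ∎

With two objectives per player, for instance, robust islands exist for two, three or six players, and do not exist for four or five.

**Example 3.1 (The Hopf game).** There are three players. Player 3 has two objectives, with weights $(\frac12+\mu,\frac12-\mu)$, and the others have one. Each player has a default action with payoff zero. Player 1 has seven further actions, and players 2 and 3 have four each. Write their probabilities minus $1/8$ as $\omega\in\mathbb R^7$ and $v,v'\in\mathbb R^4=\mathbb C^2$. The scalarized payoffs of these actions are the real coordinates of
$$\begin{aligned}
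\text{player 1:}\quad&\big(v-v',\ \ v_1\overline{v_2'},\ \ \operatorname{Re}(v_1\overline{v_1'}-v_2\overline{v_2'})\big),\\
\text{player 2:}\quad&(\omega_1,\omega_2,\omega_3,\omega_4),\\
\text{player 3:}\quad&(\omega_5,\omega_6,\omega_7,\mu).
\end{aligned}$$
At a totally mixed equilibrium all these payoffs vanish. Hence $\omega=0$, $\mu=0$, $v=v'$, and
$$\big(v_1\overline{v_2},\ |v_1|^2-|v_2|^2\big)=0 .$$
This forces $v=0$, so there is exactly one totally mixed PNE. The last map, normalized on the unit sphere, represents the Hopf class, which generates $\pi_1^s$. The equilibrium is therefore robust (Appendix A.5).

**Remark 3.1 (Fixed scalarizations do not detect these islands).** Let $D\ge1$, and let the region $K$ isolate a robust island lying over $\Lambda^*$. The game itself misses $K_\Lambda$ for every $\Lambda\ne\Lambda^*$. For such a $\Lambda$ close to $\Lambda^*$, add $(\lambda_k-\lambda_k^*)^\top r_k$ to every objective of player $k$. The new game at $\Lambda^*$ is the old game at $\Lambda$, so it misses $K_{\Lambda^*}$. Thus every slice has tolerance zero, although $\rho(K)>0$.

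These islands are degenerate. However, tolerance is 1-Lipschitz in the rewards by the triangle inequality. So on an open set of games, $K$ tolerates far more error than any of its slices.

## 4 Consequences for Learning in MOMGs

### 4.1 Certifying Exact Equilibria

Suppose a generative model returns independent samples of the next state and of reward vectors with entries in $[0,1]$. Let $A=\prod_k|\mathcal A_k|$ and $M=\max_kM_k$.

**Corollary 4.1.** *Draw $O\big((S+\log(NMHSA/\delta))/\epsilon^2\big)$ samples at each step, state and joint action. With probability at least $1-\delta$, the following holds for all regions $K$ at once. If $\operatorname{Ind}_{H^2\epsilon}(K)\neq0$ in either the true game or the empirical game, then the other game has an exact equilibrium pair in $K$.*

One direction identifies parts of the true front that learning recovers. The other certifies exact equilibria of the unknown game, in regions that may be chosen after seeing the data. The certificate can be checked in finite time.

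**Proposition 4.2.** *For MOMGs of any fixed size with rational data, rational $\epsilon>0$, and regions described by rational polynomials, it is decidable whether $\operatorname{Ind}_\epsilon(K)=0$.*

For typical one-step games, the whole front is recovered in the limit.

**Proposition 4.3.** *For almost every one-step game of a given size, every equilibrium pair is robust. As $\epsilon\to0$, the projected equilibrium pairs of an $\epsilon$-refinement converge to $E(\mathcal G)$ in Hausdorff distance, uniformly over refinements.*

### 4.2 When a Single Scalarization Suffices

In a Markov game, one preference profile must support the play at every step. This limits how many separate errors a change of preferences can absorb.

Let $\mathcal G^H$ be the one-state MOMG that repeats a one-step game $H$ times. Its refinements may have different errors at different steps. For a region $K$ of the one-step game, let $\rho_H(K)$ be the tolerance in $\mathcal G^H$ of
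$$\{(\Lambda,x_1,\dots,x_H):(\Lambda,x_h)\in K\text{ for all }h\}.$$

**Theorem 4.4 (Horizon threshold).** *Let $N\ge2$. For every one-step game, every region $K$, and every $H\ge D+1$,*
$$\rho_H(K)=\sup_{\Lambda\in\mathcal L}\rho(K_\Lambda).$$
*For all $M_1,\dots,M_N$ with $D\ge1$, there are a game and a region with $\rho_D(K)>0=\sup_\Lambda\rho(K_\Lambda)$.*

*Proof sketch (Appendix B.2).* The space $\mathcal L$ is covered by $D+1$ families of small disjoint pieces. By Theorem 3.2, one refinement removes the equilibria over a whole family. We use a different family at each step. ∎

## 5 Conclusion

We introduced an index that certifies exact Pareto-Nash equilibria under model error. In one-step games with at least two players it gives the exact error tolerance, and the stable homotopy groups of spheres determine whether robust islands exist. In repeated one-state games, single scalarizations suffice from horizon $D+1$ onward.

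The results have three limitations. We prove necessity of the index condition only for one-step games. The refinements that remove an equilibrium may need many extra actions, so we do not characterize robustness to perturbations of the same size. Finally, we give no efficient algorithm for the index. A necessary and sufficient condition for games with controlled transitions remains open.

## References

[1] R. Rădulescu, P. Mannion, D. Roijers, A. Nowé. Multi-objective multi-agent decision making: a utility-based analysis and survey. *Auton. Agents Multi-Agent Syst.* 34, 2020.

[2] L. Shapley, F. Rigby. Equilibrium points in games with vector payoffs. *Naval Res. Logist. Quart.* 6, 1959.

[3] Z. Lin, Q. Tan, S. He, Y. Wang. Game-theoretic understandings of multi-agent systems with multiple objectives. arXiv:2509.23026.

[4] E. Kohlberg, J.-F. Mertens. On the strategic stability of equilibria. *Econometrica* 54, 1986.

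[5] S. Govindan, R. Wilson. Essential equilibria. *Proc. Natl. Acad. Sci.* 102, 2005.

[6] S. Govindan, A. von Schemde, B. von Stengel. Symmetry and p-stability. *Int. J. Game Theory* 32, 2004.

[7] J.-F. Mertens. Stable equilibria: a reformulation, Parts I and II. *Math. Oper. Res.* 14, 1989, and 16, 1991.

[8] S. Govindan, R. Wilson. Metastable equilibria. *Math. Oper. Res.* 33, 2008.

[9] H. Yang, J. Yu. Essential components of the set of weakly Pareto-Nash equilibrium points. *Appl. Math. Lett.* 15, 2002.

[10] U. Deepan, P. Kumam, P. Chaipunya. Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. arXiv:2610.41439.

[11] A. Dold. The fixed point index of fibre-preserving maps. *Invent. Math.* 25, 1974.

[12] P. Franek, M. Krčál. Robust satisfiability of systems of equations. *J. ACM* 62, 2015.

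[13] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM* 63, 2016.

[14] R. Datta. Universality of Nash equilibria. *Math. Oper. Res.* 28, 2003.

[15] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 2009.

[16] H. Toda. *Composition Methods in Homotopy Groups of Spheres.* Princeton, 1962.

[17] E. Spanier. Borsuk's cohomotopy groups. *Ann. of Math.* 50, 1949.

[18] A. Hatcher. *Algebraic Topology.* Cambridge, 2002.

[19] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2006.

[20] A. Durfee. Neighborhoods of algebraic sets. *Trans. Amer. Math. Soc.* 276, 1983.

[21] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43, 2002.

[22] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. *SIAM J. Comput.* 43, 2014.

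[23] J. Harsanyi. Oddness of the number of equilibrium points: a new proof. *Int. J. Game Theory* 2, 1973.

## Appendix A: Proofs for Section 3

We first restate the vanishing of the index as the failure of a fixed-point property (Lemma A.2). Theorems 3.1 and 3.2 use the two directions of this lemma. We then compute and realize the indices of islands.

### A.1 Two Lemmas

Let $\Gamma$ be the set of all $(\Lambda,\pi,b)\in\mathcal L\times\Pi\times\mathbb R^n$ such that $\pi$ is greedy for $q(\Lambda,\pi)+b$. The following parametrization is that of Kohlberg and Mertens [4].

**Lemma A.1.** *The map $(\Lambda,\pi,b)\mapsto(\Lambda,\pi+q(\Lambda,\pi)+b)$ is a semialgebraic homeomorphism $\Gamma\to\mathcal L\times\mathbb R^n$.*

*Proof.* By the projection form of greediness, its inverse is $(\Lambda,z)\mapsto(\Lambda,\operatorname{pr}_\Pi z,F(\Lambda,z))$, where
$$F(\Lambda,z)=z-\operatorname{pr}_\Pi z-q(\Lambda,\operatorname{pr}_\Pi z).\tag{1}$$
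Both maps are continuous and semialgebraic. ∎

Fix $K$ and $\epsilon$. For $m\ge0$, put
$$X_m=\Gamma_\epsilon(K)\times[-1,1]^m,\qquad W_m=I_\epsilon\times[-1,1]^m .$$
Let $w:X_m\to W_m$ send $(\Lambda,\pi,b,y)$ to $(b,y)$, and let $A_m=w^{-1}(\partial W_m)$.

**Lemma A.2.** *The following are equivalent.*

1. *$\operatorname{Ind}_\epsilon(K)=0$.*
2. *For $m=D+4$, the map $w|_{A_m}$ extends to a continuous map $\psi:X_m\to\partial W_m$.*
3. *For some $m\ge0$, a continuous map $\theta:X_m\to W_m$ differs from $w$ at every point.*

*Proof.* The map $X_m/A_m\to W_m/\partial W_m$ induced by $w$ is the $m$-fold suspension of the map in Definition 3.3.

$(1)\Rightarrow(2)$. By (T2), $(X_m,A_m)$ is a finite polyhedral pair. By Lemma A.1,
$$\dim X_m\le n+D+m\le2(n+m-1)-2 .$$
Apply (T1) with $j=n+m-1$.

$(2)\Rightarrow(3)$. Take $\theta=-\psi$. At a point where $\theta=w$, we have $w\in\partial W_m$, hence $\psi=w$ and $w=-w$. This is impossible on $\partial W_m$.

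$(3)\Rightarrow(1)$. Identify $W_m$ with a round ball by a homeomorphism. Follow the ray from $\theta$ through $w$ until it leaves the ball. This defines a continuous map $X_m\to\partial W_m$ that equals $w$ on $A_m$. The straight-line homotopy from $w$ to this map is constant on $A_m$, so the induced map of quotients is null-homotopic. ∎

### A.2 Proof of Theorem 3.1

Fix an $\epsilon$-refinement, and let $\hat\pi$ project to $\pi$. Fix a player and a preference, and let $\hat V_h,V_h$ be the scalarized values of the two policies. We have
$$\hat P_h\hat V_{h+1}-P_hV_{h+1}=(\hat P_h-P_h)V_{h+1}+\hat P_h(\hat V_{h+1}-V_{h+1}),$$
and $0\le V_{h+1}\le H-h$. So the values of corresponding joint actions at step $h$ differ by at most $(1+H-h)\epsilon+\|\hat V_{h+1}-V_{h+1}\|_\infty$. Averaging and backward induction give
$$|\hat q_{k,h,s,\hat a}(\Lambda,\hat\pi)-q_{k,h,s,\phi_k(\hat a)}(\Lambda,\pi)|\le H^2\epsilon.\tag{2}$$

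Let $Y=\prod_{k,h,s,a}\Delta(\phi_k^{-1}(a))$, which is homeomorphic to some cube $[-1,1]^m$. A pair $(\pi,y)\in\Pi\times Y$ defines a refined policy $\hat\pi$: draw $a$ from $\pi$, then draw $\hat a\in\phi_k^{-1}(a)$ from $y$. This policy projects to $\pi$. On $\Gamma_{H^2\epsilon}(K)\times Y$, define $\theta=(\beta,\operatorname{pr}_Y(y+\hat q(\Lambda,\hat\pi)))$, where
$$\beta_{k,h,s,a}=\max_{\hat a\in\phi_k^{-1}(a)}\hat q_{k,h,s,\hat a}(\Lambda,\hat\pi)-q_{k,h,s,a}(\Lambda,\pi).\tag{3}$$
The map $\theta$ is continuous, and by (2) it takes values in $I_{H^2\epsilon}\times Y$. Since the index is nonzero, Lemma A.2 gives a point at which $\theta=(b,y)$.

At this point, $y$ selects only best refined actions within each cluster. Also, $\pi$ is greedy for $q+b=q+\beta$, so it selects only clusters that contain a best refined action. Hence $\hat\pi$ is greedy for $\hat q$. The equilibrium pair $(\Lambda,\hat\pi)$ projects to $(\Lambda,\pi)\in K$. ∎

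### A.3 Proof of Theorem 3.2

If $\epsilon>\rho(K)$, some $\epsilon$-refinement misses $K$, so $\operatorname{Ind}_\epsilon(K)=0$ by Theorem 3.1. It remains to show that $\operatorname{Ind}_\epsilon(K)=0$ implies $\rho(K)\le\epsilon$.

*The refinement.* Take $m$ and $\theta$ from Lemma A.2(3). The set $X_m$ is closed in the compact convex set $Z=\mathcal L\times\Pi\times W_m$. By Tietze's theorem, $\theta$ extends to a continuous map $Z\to W_m$. Fix $\kappa>0$ and a finite $\eta$-net of $Z$. A refined action of player $k$ is a pair $(a_k,t_k)$, where the *tag* $t_k$ belongs to the net.

For objective $i$ of player $k$, define a target $T_k^i\in Z$ block by block. Here $\mathbf e$ denotes a vertex of a simplex.

- For $k\ne1$, the $\lambda_k$-block is $\mathbf e_i$ and the $x_1$-block is $\mathbf e_{a_1}$. All other blocks are copied from $t_1$.
- For $k=1$, the $\lambda_1$-block is $\mathbf e_i$ and the $x_1$-block is copied from $t_2$. For $j\ne1$, the $\lambda_j$-block is copied from $t_j$ and the $x_j$-block is $\mathbf e_{a_j}$. The $W_m$-block is $\theta(t_2)$.

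No target of player $k$ depends on $(a_k,t_k)$. Put $k'=2$ if $k=1$, and $k'=1$ otherwise. Writing $b(t)$ for the bonus block of a tag, set
$$\hat r_k^i=r_k^i(a)+b(t_{k'})_{k,a_k}-\kappa\|t_k-T_k^i\|_2^2 .$$
This is an $(\epsilon+\kappa\operatorname{diam}(Z)^2)$-refinement for every $\eta$.

*Its equilibria.* Consider an equilibrium pair that projects to $(\Lambda,x)$. Let $\bar T_k=\sum_i\lambda_{k,i}\mathbb E[T_k^i]$, which lies in $Z$. Up to a constant, the scalarized payoff of $(a_k,t_k)$ is
$$q_{k,a_k}(\Lambda,x)+\mathbb E[b(t_{k'})_{k,a_k}]-\kappa\|t_k-\bar T_k\|_2^2 .\tag{4}$$
This expression separates in $a_k$ and $t_k$. Hence every tag that player $k$ uses is within $\eta$ of $\bar T_k$, and $x_k$ is supported on maximizers of the sum of the first two terms.

*Passing to the limit.* Suppose these refinements meet $K$ along a sequence $\eta\to0$. Pass to a subsequence along which the projected pairs converge to $(\Lambda,x)\in K$ and each $\bar T_k$ converges to some $z_k$. All tags used by player $k$ then converge to $z_k$.

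By the definition of the targets, the $\lambda_k$-block of $z_k$ is $\lambda_k$ for every $k$, and the $x_1$-block of $z_k$ is $x_1$ for $k\neq1$. The target of player 1 therefore gives $z_1=(\Lambda,x,\theta(z_2))$. The other targets give $z_k=z_1$ for all $k$. Writing $z_1=(\Lambda,x,b,y)$, we obtain $\theta(z_1)=(b,y)$.

Taking limits in (4) shows that $x$ is greedy for $q(\Lambda,x)+b$. Thus $z_1\in X_m$, which contradicts the choice of $\theta$. Some refinement in the family therefore misses $K$. Since $\kappa$ was arbitrary, $\rho(K)\le\epsilon$. ∎

### A.4 Proof of Theorem 3.3(1)

Let $\mathcal M$ be the part of $\Gamma$ over $\mathcal L^\circ$. By Lemma A.1, we may identify it with $\mathbb R^{n+D}$.

The semialgebraic set $E(\mathcal G)$ has finitely many components. So every neighborhood of $C$ contains an *isolating* region, meaning a region $K\subset\mathcal L^\circ\times\Pi$ that is a neighborhood of $C$ and satisfies $K\cap E(\mathcal G)=C$. Tolerance is monotone under inclusion, so it suffices to consider isolating regions.

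On the open part of $\mathcal M$ over the interior of $K$, the coordinate $b$ has the compact zero set $C\times\{0\}$. Define $\operatorname{ind}(C)=[b]\in\pi_D^s$ by (T3). This does not depend on $K$.

By compactness, $\Gamma_\epsilon(K)$ lies over the interior of $K$ for small $\epsilon$. Then
$$O=\Gamma_\epsilon(K)\setminus\partial\Gamma_\epsilon(K)$$
is open in $\mathcal M$, and its one-point compactification $O^+$ is $\Gamma_\epsilon(K)/\partial\Gamma_\epsilon(K)$. Apply (T2) to $\|b\|_\infty$ on $\Gamma_1(K)$. For small $\epsilon$, the set $O$ is homotopy equivalent to $C$, and so is contractible.

Consider the collapse $\chi:\mathbb S^{n+D}=\mathcal M^+\to O^+$. On reduced integral cohomology it induces $H_c^*(O)\to H_c^*(\mathcal M)$. This map is Poincaré dual to $H_*(O)\to H_*(\mathcal M)$, which is an isomorphism. Both $\mathcal M^+$ and $O^+$ are finite complexes, so $\chi$ is also a homology isomorphism. By Whitehead's theorem, its double suspension is a homotopy equivalence [18].

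The composite of $\chi$ with the map of Definition 3.3 represents $\operatorname{ind}(C)$. Hence, for all small $\epsilon$, we have $\operatorname{Ind}_\epsilon(K)=0$ if and only if $\operatorname{ind}(C)=0$. Theorem 3.2 completes the proof. ∎

For $D\ge1$, this argument also gives $\tilde H^n(O^+)=0$. Ordinary cohomology therefore cannot detect the index of an island.

### A.5 Proof of Theorem 3.3(2)

*Step 1: local coordinates.* Any function of $(\lambda_k,x_{-k})$ that is affine in $\lambda_k$ and in each $x_j$ separately is the scalarized payoff of an action of player $k$: take its values at the vertices as rewards. We specify games by such functions. Write $\mu_k=(\lambda_{k,i}-1/M_k)_{i<M_k}$ and $\mu=(\mu_k)_k\in\mathbb R^D$. For real $z$, put $z^+=\max(z,0)$ and $z^-=(-z)^+$.

Give each player a default action $0$ with payoff zero, and label every other action as *free* or *optional*. Fix $c>0$ such that $c$ times the number of non-default actions of any player is less than 1. Let $\Omega\subset\Pi$ be the relatively open set on which all default and free actions have positive probability.

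For a non-default action $a$ of player $k$, put $\gamma_a=b_{k,0}-b_{k,a}$. Over $\Omega$, membership in $\Gamma$ means that $q_a=\gamma_a$ for free actions, and that $q_a\le\gamma_a$ and $x_a(\gamma_a-q_a)=0$ for optional actions. Define
$$z_a=x_a-c\quad\text{(free)},\qquad z_a=x_a-(\gamma_a-q_a)\quad\text{(optional)}.$$
An optional action then has probability $z_a^+$. The variables $(\mu,z,(b_{k,0})_k)$ are coordinates on the part of $\mathcal M$ over $\Omega$, and they range over a convex open set. In these coordinates $\gamma=\Phi(\mu,z)$, where
$$\Phi_a=q_a\quad\text{(free)},\qquad\Phi_a=q_a+z_a^-\quad\text{(optional)}.$$

Equilibrium pairs in $\mathcal L\times\Omega$ correspond to zeros of $\Phi$. Up to a linear isomorphism of the target, $b$ is $\Phi\times\mathrm{id}_{\mathbb R^N}$. So if the zeros of $\Phi$ form an island $C$, then (T3) gives
$$\operatorname{ind}(C)=\pm[\Phi].\tag{5}$$

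*Step 2: a circuit for $\alpha$.* For large $d$, represent $\alpha$ by a map $\mathbb S^{D+d-1}\to\mathbb S^{d-1}$. View the spheres as boundaries of cross-polytopes, take a simplicial approximation, and extend it along rays. This gives a continuous, positively homogeneous, piecewise linear map $f:\mathbb R^{D+d}\to\mathbb R^d$ with $f^{-1}(0)=\{0\}$ and $[f]=\pm\alpha$.

Each coordinate of $f$ is a maximum of minima of its linear pieces [21]. Since $\max(u,u')=u+(u'-u)^+$, and similarly for minima, there are linear maps $\ell_j$ and $L$ such that $f$ is computed by
$$g_j=\ell_j(v,g_1,\dots,g_{j-1})^+\quad(1\le j\le J),\qquad f(v)=L(v,g).\tag{6}$$

*Step 3: the game.* The tables list the non-default actions, the names of their coordinates $z_a$, and their payoffs. The input of the circuit is $v=(\mu_1,\nu_2,\dots,\nu_N,u)\in\mathbb R^{D+d}$.

| Player | Actions | Coordinates | Payoffs |
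|---|---|---|---|
| each $k\ge2$ | $M_k-1$ free | $\nu_k$ | $\mu_k$ |
| 2 | $d$ free | $u$ | $\omega$ |
| 1 | $d$ free | $\omega$ | $L(v,g)$ |

Each gate $j$ adds three actions. We abbreviate $\ell_j=\ell_j(v,g_1,\dots,g_{j-1})$.

| Coordinate | If $N\ge3$: player, type, payoff | If $N=2$: player, type, payoff |
|---|---|---|
| $\sigma_j$ | 1, optional, $\ell_j-g_j$ | 1, optional, $\ell_j-g_j$ |
| $\zeta_j$ | 3, free, $\sigma_j^+-g_j$ | 1, optional, $-g_j$ |
| $g_j$ | 2, free, $\zeta_j$ | 2, free, $\sigma_j^++\zeta_j^+-c$ |

Every payoff is affine in its owner's weights and the other players' probabilities, so this defines a game. The formula for $\Phi$ extends to the whole Euclidean space. Write $\xi_j\in\mathbb R^3$ for its components at gate $j$, so that
$$\Phi=(L(v,g),\xi),\qquad\xi=(\mu_2,\dots,\mu_N,\omega,\xi_1,\dots,\xi_J).$$

*Step 4: the case $N\ge3$.* Here
$$\xi_j=(\ell_j-g_j+\sigma_j^-,\ \ \sigma_j^+-g_j,\ \ \zeta_j).$$
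Given $\ell_j$ and $\xi_j$, we recover
$$\sigma_j=\ell_j+\xi_{j,2}-\xi_{j,1},\qquad g_j=\sigma_j^+-\xi_{j,2},\qquad\zeta_j=\xi_{j,3}.$$
By induction on $j$, passing to $(v,\xi)$ is a homeomorphism of Euclidean space. When $\xi=0$, the gates satisfy (6). In the new coordinates, $\Phi$ is the value at $\tau=1$ of
$$\big(L(v,g(v,\tau\xi)),\ \xi\big),\qquad0\le\tau\le1.\tag{7}$$
Each of these maps vanishes only at the origin, and the map at $\tau=0$ is $f\times\mathrm{id}$. Thus there is a single equilibrium pair over $\Omega$, and by (5) its index is $\pm\alpha$.

*Step 5: the case $N=2$.* Here
$$\xi_j=(\ell_j-g_j+\sigma_j^-,\ \ -g_j+\zeta_j^-,\ \ \sigma_j^++\zeta_j^+-c).$$
In all gates, deform the third component linearly to $\max(\sigma_j,\zeta_j)$. Both ends of this deformation are negative when that maximum is negative, and both are positive when it exceeds $c$. At any zero of the homotopy, the maximum therefore lies in $[0,c]$.

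Consequently $g_j-\ell_j=\sigma_j^-$ and $g_j=\zeta_j^-$ are nonnegative, and one of them vanishes. This says $g_j=\ell_j^+$. Hence $f(v)=0$, so $v=0$, $g=0$ and $\sigma_j,\zeta_j\in[0,c]$. The zeros thus stay in a compact subset of the coordinate range. At the start of the homotopy they form the product of the segments $\{\sigma_j,\zeta_j\ge0,\ \sigma_j+\zeta_j=c\}$, which is an island.

At the end of the homotopy, the third equation forces $\sigma_j^-=-\sigma_j$ and $\zeta_j^-=-\zeta_j$. Without changing the zeros, we can therefore deform the gate components linearly to
$$\xi_j=(\ell_j-g_j-\sigma_j,\ \ -g_j-\zeta_j,\ \ \max(\sigma_j,\zeta_j)).$$
Now $g_j=\max(\ell_j-\xi_{j,1},-\xi_{j,2})-\xi_{j,3}$, and this determines $\sigma_j$ and $\zeta_j$. So $(v,\xi)$ are again coordinates, and (7) shows that the index is $\pm\alpha$.

In both cases $\mu=0$ on the island, and no other equilibrium pair has its policy in $\Omega$. The policies of the island are therefore a compact, connected, relatively open subset of the WPNE set, and hence a component of it. ∎

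*Example 3.1.* Apply Step 1 with all non-default actions free and $c=1/8$. Use the coordinates $v$ and $\xi=(v-v',\omega,\mu)$. Scaling $\xi$ in the three bilinear components, as in (7), deforms $\Phi$ to the product of the identity with $v\mapsto(v_1\overline{v_2},|v_1|^2-|v_2|^2)$. The only zero throughout is the origin. Doubling the first component gives the cone on the Hopf map, so the index is the nonzero element of $\pi_1^s$ [18].

## Appendix B: Proofs for Section 4

### B.1 Certificates

**Proof of Corollary 4.1.** Apply Hoeffding's inequality to each reward coordinate, and to each of the $2^S$ sign vectors that define the $\ell_1$ error of a transition estimate. By a union bound, all errors are at most $\epsilon$ with probability at least $1-\delta$. On this event, each game is an $\epsilon$-refinement of the other, and Theorem 3.1 applies to every region. ∎

**Proof of Proposition 4.2.** We follow the approach of [12]. Set $m=D+4$. By (T2), we can triangulate $(X_m,A_m)$ compatibly with the signs of all coordinates of $w$. Send each vertex of $A_m$ to the outward unit normal of a facet of $W_m$ that contains its image under $w$.

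The image of a closed simplex under $w$ lies in one closed orthant, and the chosen normals lie in the same orthant. The assignment therefore defines a simplicial map from $A_m$ to the boundary of the cross-polytope, and the straight-line homotopy from this map to $w$ avoids zero. By Lemma A.2(2) and homotopy extension, the index vanishes exactly when this simplicial map extends continuously to $X_m$.

For fixed $j\ge2$, extendability of a simplicial map into $\mathbb S^j$ from a subcomplex of a finite complex of dimension at most $2j-1$ is decidable [22]. This applies with $j=n+m-1$. ∎

**Proof of Proposition 4.3.** We use Sard's theorem, as Harsanyi [23] does for one objective. Partition $\mathcal L\times\mathbb R^n$ into finitely many relatively open polyhedra on which $\operatorname{pr}_\Pi$ is affine. The map $F$ of (1) is polynomial on each piece, so almost every $b$ is a regular value of all its restrictions.

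Adding $b_{k,a_k}$ to every objective of player $k$ replaces $F$ by $F-b$. The games for which zero fails to be a regular value on some piece form a semialgebraic set, which is null by Fubini's theorem. Fix a game outside it.

Through each zero, $F$ has a continuous local right inverse. Let $K$ be a region that is a neighborhood of the corresponding equilibrium pair. For small $\epsilon$, the map $b:\Gamma_\epsilon(K)\to I_\epsilon$ then has a continuous section. So the identity of $\mathbb S^n$ factors through the map of Definition 3.3, and the index is nonzero. By Theorem 3.1, the pair is robust.

Cover $E(\mathcal G)$ by finitely many small balls centered in it. For small $\epsilon$, every $\epsilon$-refinement meets all of them. Conversely, by (2) and (3), the projection of any refined equilibrium pair is greedy for $q+\beta$ with $\|\beta\|_\infty\le\epsilon$. By compactness, such pairs approach $E(\mathcal G)$ uniformly as $\epsilon\to0$. ∎

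### B.2 Proof of Theorem 4.4

With one state, continuation values do not depend on the current action. An equilibrium pair is therefore a sequence of one-step equilibria for a common $\Lambda$.

Moreover, any $H$ one-step $\epsilon$-refinements combine into an $\epsilon$-refinement of $\mathcal G^H$. Take as actions the $H$-tuples of refined actions that lie over a common coarse action, and use entry $h$ at step $h$. An equilibrium of the combined game induces an equilibrium of each one-step refinement.

*Lower bound.* If $\epsilon<\rho(K_\Lambda)$, every step of an $\epsilon$-refinement meets $K_\Lambda$. Hence $\rho_H(K)\ge\rho(K_\Lambda)$ for all $H$ and $\Lambda$.

*Upper bound.* Let $\epsilon'>\epsilon>\sup_\Lambda\rho(K_\Lambda)$. For each $\Lambda$, some $\epsilon$-refinement misses $K_\Lambda$. Its equilibrium pairs form a compact set, so it also misses the part of $K$ over an open neighborhood of $\Lambda$. These neighborhoods cover $\mathcal L$.

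Triangulate $\mathcal L$. For $0\le j\le D$, consider the closed stars, in the second barycentric subdivision, of the barycenters of the $j$-simplices. For fixed $j$ these stars are pairwise disjoint, and together the $D+1$ families cover $\mathcal L$. If the triangulation is fine enough, each star lies in one of the neighborhoods above.

By Theorem 3.1, the part of $K$ over each star has $\operatorname{Ind}_\epsilon=0$. Let $K^{(j)}$ be the part of $K$ over the $j$-th family. Its quotient in Definition 3.3 is the wedge of the quotients for the individual stars, so $\operatorname{Ind}_\epsilon(K^{(j)})=0$. By Theorem 3.2, some $\epsilon'$-refinement misses $K^{(j)}$.

Use this refinement at step $j+1$, and use $\mathcal G$ at any remaining steps. Every $\Lambda$ is then excluded at some step. Thus $\rho_H(K)\le\epsilon'$, which proves the equality.

*Sharpness.* Let player $k$ choose $a_k\in\{0,1\}^{M_k-1}$, with scalarized payoff $\mu_k^\top a_k$ in the notation of Appendix A.5. There are $D$ bits in total. Let $K$ consist of all $(\Lambda,x)$ under which some bit equals 1 with probability exactly $1/2$.

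Fix $\Lambda$. Adding a suitable, arbitrarily small multiple of $\sum_ia_{k,i}$ to the objectives of each player makes all bit coefficients nonzero. The equilibrium at $\Lambda$ is then unique and pure, so $\rho(K_\Lambda)=0$.

Now let $H=D$, put $\eta=1/\max_kM_k^2$, and take any $\epsilon$-refinement with $2\epsilon<\eta$. Number the bits and the matching coordinates of $\mu$ by $h=1,\dots,D$. Let $p_h$ be the probability that bit $h$ equals 1 at step $h$.

Introduce an auxiliary player who chooses $\mu\in[-\eta,\eta]^D$ to maximize $\sum_h\mu_h(\frac12-p_h)$. Every such $\mu$ gives a profile in $\mathcal L^\circ$. At each step, the original players best respond under this profile. Kakutani's theorem gives a simultaneous best response.

If $p_h<1/2$, then $\mu_h=\eta$. Switching bit $h$ from 0 to 1 at step $h$ then gains at least $\eta-2\epsilon>0$, so $p_h=1$, a contradiction. The case $p_h>1/2$ is symmetric. Hence $p_h=1/2$ at every step, and $\rho_D(K)\ge\eta/2>0$. ∎
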